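# MINIMAX ONE-PASS LEARNING FROM HETEROGENEOUS STREAMING BATCHES: BELOW THE BYZANTINE ERROR FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batches of $n$ observations from $p$-dimensional linear models arrive one at a time. Each batch has a central coefficient vector with probability $1-\epsilon$, and an arbitrary vector of its own otherwise. After $b$ batches, a recent one-pass estimator has squared error $(p/b+p\epsilon^2)/n$, up to logarithms. Its authors asked for an online method with the offline Byzantine rate $(p/b+\epsilon^2)/n$. We give a one-pass algorithm that goes below that rate. At a fixed time and confidence level, its squared error is of order

$$\frac1n\left(\frac pb+\epsilon\sqrt{\frac pb}+\frac{\epsilon^2}{\log(e+b\epsilon^2)}+\frac{\epsilon^2p}{n}\right).$$

The algorithm does not know $\epsilon$, and the noise needs only a bounded variance. All four terms are minimax optimal under our assumptions, even among offline estimators. The guarantee holds uniformly in time at an iterated-logarithm cost, and it transfers to the coefficient of the current batch. The algorithm stores a $p\times p$ matrix. A variant with nearly linear memory also improves the earlier bound.

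## 1 INTRODUCTION

We consider a stream of independent batches $D^{(1)},D^{(2)},\dots$, each of size $n$. The first has the central parameter $\beta^{(1)*}=\beta^*\in\mathbb R^p$. For $b\ge2$, the parameter of batch $b$ is

$$\beta^{(b)*}=(1-A_b)\beta^*+A_b\theta^{(b)*},\qquad A_b\overset{\rm iid}{\sim}\mathrm{Bernoulli}(\epsilon),\tag{1}$$

where $(\theta^{(b)*})$ is an arbitrary fixed sequence. A batch is discarded once it has been read. After each batch, the learner reports an estimate $\hat m^{(b)}$ of $\beta^*$ and an estimate $\hat\beta^{(b)}$ of $\beta^{(b)*}$.

This formulation is due to Anonymous (2026). Their main result, Theorem 3, concerns linear regression with $\sigma$-sub-Gaussian noise, design covariances at least $\kappa_0I$, and $\epsilon\le1/4$. With probability $1-\delta$, uniformly in $b$, it gives

$$\|\hat m^{(b)}-\beta^*\|^2\lesssim\frac{\sigma^2}{\kappa_0n}\left(\frac{p\log^2(16pb^2/\delta)}{b}+\epsilon^2p\log(16pb^2/\delta)\right).\tag{2}$$

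That paper leaves two problems open: a rate-optimal online algorithm, and the rates under heavy-tailed noise.

### 1.1 Related work

**Contamination models.** If bad batches may contain arbitrary data, the benchmark squared error is $(p/b+\epsilon^2)/n$ (Chen et al., 2018; Yin et al., 2018). Tian et al. (2026) attain it offline, up to logarithms and over a broad regime, for multi-task problems. With only a variance bound, the floor rises to $\epsilon/n$ (Zhu et al., 2023).

Model (1) is closer to mean-shift contamination. For $b$ scalar Gaussian observations, Kotekal & Gao (2024) obtain the rate $1/b+\epsilon^2/\log(e+b\epsilon^2)$. Diakonikolas et al. (2025) give an efficient multivariate Gaussian estimator that reaches error $\eta$ from $\tilde O(p/\eta^{2+o(1)}+2^{O(1/\eta^2)})$ samples. Diakonikolas et al. (2026) and Kalavasis et al. (2026) treat other base distributions. These methods exploit a noise law shared by all observations. Here the noise laws are unknown and may all differ.

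**Online and streaming learning.** Renewable estimation updates matrix-valued summaries after each batch (Luo & Song, 2020). Diakonikolas et al. (2022) give low-memory robust algorithms for identically distributed streams with arbitrary outliers, where the Byzantine floor applies. In (1) the outliers may change over time, so an outlier direction learned earlier need not be relevant later.

**Transfer learning and multi-task learning.** Duan & Wang (2023) shrink task estimates toward a robust center. Kong et al. (2020) remove noise bias by multiplying estimates from independent parts of a task. Tian et al. (2017) and Vinayak et al. (2019) learn a population of binomial parameters at Wasserstein rates $1/n$ and $1/\sqrt{n\log b}$. Our last two terms are regression analogues of these two regimes.

### 1.2 Main contribution

The comparison above raises the following question.

> *How accurately can the central parameter be learned when heterogeneous batches still follow linear models, and is one pass enough?*

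Define

$$\mathcal R(t)=\frac pt+\epsilon\sqrt{\frac pt}+\frac{\epsilon^2}{\log(e+t\epsilon^2)},\qquad \ell_b=\log\frac{e\log_2(2b)}{\delta}.$$

- **A sharper guarantee under weaker assumptions.** Theorem 3 replaces the bracket in (2) by $\mathcal R(b/\ell_b)+\epsilon^2p/n$. It allows finite-variance noise and any $\epsilon$ bounded away from $1/2$. The bound is of smaller order than the Byzantine rate whenever $n/p$ and $b\epsilon^2/(p\ell_b)$ both diverge.
- **Matching lower bounds.** Theorem 4 identifies $\frac{\sigma^2}{\kappa_0n}\{\mathcal R(b)+\epsilon^2p/n\}$ as the minimax rate, with no logarithmic gap.

Several ingredients are borrowed. Recursive halving of the dimension is due to Lai et al. (2016). Reweighting at radius about $k^{1/4}$ in dimension $k$, followed by a trace bound, is from Diakonikolas et al. (2025). Localized unbiased polynomial estimators and moment-matching lower bounds come from functional estimation (Cai & Low, 2011). We also use the adaptation method of Lepski (1991) and the confidence boosting described by Hsu & Sabato (2016).

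The new steps are a signed weight that resolves distances below the noise level without knowing the noise law (Lemma 1), and a dimension reduction that needs only second moments (Lemma 7).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_j(\cdot)$ for the $j$-th largest singular value. The maps $P_V$ and $\Pi_{z,r}$ project onto a subspace $V$ and onto the closed ball with center $z$ and radius $r$.

Fix $\epsilon_0\in(0,1/2)$ and assume $\epsilon\le\epsilon_0$ throughout. Put $\gamma=(1-2\epsilon_0)/4$ and $\lambda=1-\gamma/2$. All constants depend only on $\epsilon_0$. Numbered constants are fixed and at least one, while $c$ and $C$ may change between lines.

The *medoid* of a list is an entry that minimizes the radius of a ball centered at it containing more than half of the list.

## 2 A FIRST EXAMPLE: POINT ESTIMATION

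We first isolate the property of a batch that the method uses.

**Condition R$(K_*,\nu)$.** The batches, together with their labels, are independent. For any integer $1\le K\le K_*$, batch $b$ can be converted into *replicates* $Y_1,\dots,Y_K\in\mathbb R^p$. Given $A_b$, these are independent, with mean $\beta^{(b)*}$ and covariances at most $K\nu^2I$.

Consider the location model $Z_i^{(b)}=\beta^{(b)*}+\xi_i^{(b)}$, with independent centered noises of covariance at most $I$. Means of disjoint groups give $K_*=n$ and $\nu^2=2/n$.

If a batch supplies $\tilde\beta\sim N(\beta^{(b)*},\Omega)$ with known $\Omega\preceq\nu^2I$, then $K_*=\infty$. Indeed, draw independent $g_j\sim N(0,K\Omega)$ and set

$$Y_j=\tilde\beta+g_j-K^{-1}\textstyle\sum_i g_i.\tag{3}$$

These Gaussian vectors are uncorrelated and have covariance $K\Omega$. This construction is data thinning (Neufeld et al., 2024).

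### 2.1 A robust online algorithm

Rescale so that $\nu=1$. By appending zero coordinates, which at most doubles $p$, assume that $p\ge2$ is a power of two.

**The gate.** Fix a center $m$, a subspace $V$ of dimension $k$, and a radius $R$. For the current batch, let

$$u=P_V(\beta^{(b)*}-m),\qquad U_j=P_V(Y_j-m),\qquad S_j=\langle U_{2j-1},U_{2j}\rangle.$$

The $S_j$ are independent unbiased estimates of $\|u\|^2$. Set $C_0=288/\gamma^2$, $C_1=96/\gamma^3$, $C_2=2\cdot10^5C_0^2/\gamma$, and $\Lambda=C_1\sqrt k/R^2$.

If $\Lambda\le1$, take $K=6$ and use the *hard gate*

$$w=\mathbf 1\{\max(S_1,S_2)\le(1+\gamma)R^2\}.$$

If $\Lambda>1$, take $d=\lceil C_2\Lambda\rceil$, $K=10d+10$, $a=(C_0/d)^2$, and $Q_j=aS_j/R^2$. Let $q(s)=\sum_{j\le d}q_js^j$ be the polynomial of Lemma 6, which is close to one on $[0,a]$ and decays on $[a,1]$. Use the *polynomial gate*

$$w=G\sum_{j=0}^dq_jQ_1\cdots Q_j,\qquad G=\mathbf 1\{\text{at least half of }Q_{d+1},\dots,Q_{5d+4}\text{ are}\le1/2\}.$$

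This weight can be negative. Neither gate uses $U:=U_{K-1}$ or $U':=U_K$.

**A round.** Let $\Gamma=C_3(k+R^2)$ if $\Lambda\le1$, and $\Gamma=k^{3/2}e^{C_3\Lambda}$ otherwise. A round with parameters $(\Delta,\alpha)$ reads $N=\lceil4\Gamma/(\alpha\Delta^2)\rceil$ new batches and accumulates the averages

$$\hat W=\operatorname{avg}w,\qquad \hat g=\operatorname{avg}wU,\qquad \hat M=\operatorname{avg}wUU'^\top.$$

It returns $m^+=m+\hat g/\max(\hat W,1/2)$ and a subspace $V^+$. If $k\ge4$, then $V^+$ is spanned by the $k/2$ leading left singular vectors of $\hat M$, viewed as an operator on $V$. If $k=2$, then $V^+=\{0\}$.

**Algorithm 1: Peel$(m,\Delta,L,\alpha)$**

Let $\rho(k)^2=2C_1\min(k^{1/2},k^{3/4}/L)$.

1. Set $V=\mathbb R^p$, $R=R_0:=\sqrt{2C_1p}$, and $j=1$.
2. While $V\ne\{0\}$ and $\gamma R\ge\Delta$, do the following with $k=\dim V$.
   - If $R>\rho(k)$, run a *shrinking round* with parameters $(\gamma R,\ \alpha\Delta/(4R))$.
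   - Otherwise run a *peeling round* with parameters $(\Delta/j^2,\ \alpha/(4j^2))$. Then set $V\leftarrow V^+$ and $j\leftarrow j+1$.
   - In both cases, set $m\leftarrow m^+$ and $R\leftarrow\lambda R$.
3. Return $m$.

A larger $L$ lowers the bias and raises the sample cost. The next algorithm selects $L$ without knowing $\epsilon$.

**Algorithm 2: Online central estimation**

*Subroutine Adapt$(t)$, for $t\ge1$.* Define

$$\Delta_i=4^i\sqrt{p/t},\qquad L_i=\min\left\{\frac{K_*}{C_4},\ 1+\frac{\log(2^ip)}{C_4}\right\},\qquad \omega_i^2=3C_4\Delta_i^2L_i,$$

and let $J$ be the least $i\ge0$ with $\Delta_i\ge1$.

1. Take one replicate ($K=1$) from each of $\lceil2/\gamma^2\rceil$ new batches. Let $m_{\rm init}$ be their medoid.
2. For $i=J,J-1,\dots,0$, compute $m_i=\mathrm{Peel}(m_{\rm init},\Delta_i,L_i,2^{-i-4})$. Set $z_J=m_J$, and $z_i=\Pi_{z_{i+1},2\omega_{i+1}}(m_i)$ for $i<J$.
3. Return $z_0$.

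*Main loop.* Epoch $s\ge0$ consists of batches $2^s+1,\dots,2^{s+1}$. Put

$$H_s=\lceil8\log(8(s+1)^2/\delta)\rceil,\qquad t_s=2^s/(C_5H_s).$$

If $t_s\ge1$, run Adapt$(t_s)$ on $H_s$ successive disjoint parts of the epoch. At the end of the epoch, replace the central estimate by the medoid of the outputs. At all other times, keep the previous estimate.

### 2.2 Theoretical guarantees

**Lemma 1 (Gate inequalities).** *Condition on the label of the batch, and let $\pi=\mathbb Ew$. Then:*

1. *$0\le\pi\le1$, and $\pi\ge1-\gamma$ if $\|u\|\le R$.*
2. *$\pi\|u\|^2\le(1+\gamma)^2R^2$.*
3. *$(1+\|u\|^4/R^4)\,\mathbb Ew^2\le e^{C\max(1,\Lambda)}$.*

Thus the expected gate acts like a cutoff at radius $R$ applied to the unobserved batch parameter. Taking $R$ below the noise level costs only variance and replicates.

**Theorem 2 (Online point estimation).** *Assume Condition R$(K_*,\nu)$ with $K_*\ge C_4$.*

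1. *Adapt$(t)$ reads at most $C_5t$ batches. With probability at least $3/4$, its squared error is at most $C\nu^2\{\mathcal R(t)+\epsilon^2/K_*\}$.*
2. *With probability at least $1-\delta/4$, simultaneously for all $b\ge C_6\ell_b$,*

$$\|\hat m^{(b)}-\beta^*\|^2\le C\nu^2\{\mathcal R(b/\ell_b)+\epsilon^2/K_*\}.$$

In the Gaussian location model $K_*=\infty$, so the error tends to zero for fixed $n$ and $\epsilon$. Theorem 2 of Anonymous (2026) has a floor $\epsilon^2/n$ in that model. Appendix B contains the proofs for this section.

## 3 THE LINEAR MODEL SETTING

### 3.1 Model and assumptions

For $b\le B$ we observe $X^{(b)}\in\mathbb R^{n\times p}$ and $y^{(b)}=X^{(b)}\beta^{(b)*}+\xi^{(b)}$. As in the earlier work, $\sigma$ and $\kappa_0$ are known. Put $K_*=\lfloor n/(C_7p)\rfloor$, where $C_7\ge4$ is universal, and suppose $n\ge Cp$ so that $K_*\ge C_4$.

**Assumption 1 (Splittable designs).** *For each $b$ and $K\le K_*$, form $2K$ consecutive blocks of $\lfloor n/(2K)\rfloor$ rows of $X^{(b)}$. At least $K$ blocks have Gram matrix at least $\kappa_0nI/(8K)$.*

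**Assumption 2 (Finite-variance noise).** *Given all designs, the labels follow (1), and the pairs $(A_b,\xi^{(b)})$ are independent, with $A_1=0$. Given also $A_b$, the entries of $\xi^{(b)}$ are independent and centered, with variances at most $\sigma^2$.*

We call the setting of Anonymous (2026, Theorem 3) the **sub-Gaussian model**:

- $X^{(b)}=Z^{(b)}(\Sigma^{(b)})^{1/2}$ with $\Sigma^{(b)}\succeq\kappa_0I$. All entries of the $Z^{(b)}$ are i.i.d., centered, and 1-sub-Gaussian, with unit variance.
- The noises are independent, centered, and $\sigma$-sub-Gaussian. Designs, noises, and labels are mutually independent.
- $n\ge C\{p+\log(B/\delta)\}$ for a sufficiently large $C$.

In this model Assumption 2 holds, and Appendix C.1 shows that Assumption 1 holds with probability at least $1-\delta/4$.

### 3.2 Robust online regression algorithm

**Algorithm 3: Online regression**

Let $\tilde\beta^{(b)}$ be the least squares (OLS) estimate from batch $b$. Set $\nu^2=8\sigma^2/(\kappa_0n)$ and $r_b^2=3\nu^2\{p+\log(8b^2/\delta)\}$.

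1. Initialize $\hat m^{(1)}=\hat\beta^{(1)}=\tilde\beta^{(1)}$.
2. For $b\ge2$, report $\hat\beta^{(b)}=\Pi_{\tilde\beta^{(b)},r_b}(\hat m^{(b-1)})$.
3. Obtain $\hat m^{(b)}$ from Algorithm 2. When it requests $K$ replicates, supply the OLS estimates from the first $K$ blocks that meet the bound in Assumption 1.

The projection in step 2 plays the role of firm thresholding in Anonymous (2026). Apart from the data-independent coefficients of $q$, the algorithm keeps $O(p^2+p\ell_b)$ numbers between batches. Processing a batch takes $O(np^2)$ operations and at most one singular value decomposition.

### 3.3 Joint guarantees and their statistical interpretation

Define

$$\mathcal H_b^2=\frac{C\sigma^2}{\kappa_0n}\times\begin{cases}\dfrac{p\ell_b}{b}+\epsilon\sqrt{\dfrac{p\ell_b}{b}}+\dfrac{\epsilon^2}{\log(e+b\epsilon^2/\ell_b)}+\dfrac{\epsilon^2p}{n},&b\ge C_6\ell_b,\\[3mm] p+\log(1/\delta),&b<C_6\ell_b.\end{cases}\tag{4}$$

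**Theorem 3 (Robust online regression).** *Each of the following statements holds with probability at least $1-\delta$.*

1. *Under Assumptions 1–2, simultaneously for all $b$ with $C_6\ell_b\le b\le B$,*
$$\|\hat m^{(b)}-\beta^*\|^2\le\mathcal H_b^2.\tag{5}$$
2. *In the sub-Gaussian model, (5) holds for all $1\le b\le B$. Moreover, for all $2\le b\le B$,*
$$\|\hat\beta^{(b)}-\beta^{(b)*}\|^2\le\min\left\{4r_b^2,\ \big(\mathcal H_{b-1}+\|\beta^{(b)*}-\beta^*\|\big)^2\right\}.\tag{6}$$
3. *In the sub-Gaussian model, suppose that the $\Sigma^{(b)}$ are known or that the noise is $N(0,\sigma^2)$. With the replicates of Appendix C.2, part 2 holds with the term $\epsilon^2p/n$ deleted from (4).*

**Theorem 4 (Lower bounds).** *Fix $b\le B$. Let $\hat m$ be any estimator based on the first $b$ batches, possibly offline and with knowledge of $\epsilon$.*

1. *In the sub-Gaussian model with $\Sigma^{(b)}\equiv\kappa_0I$ and $N(0,\sigma^2)$ noise, there are parameters for which, with probability at least $1/8$,*
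$$\|\hat m-\beta^*\|^2\ge\frac{c\sigma^2}{\kappa_0n}\mathcal R(b).$$
2. *For some model satisfying Assumptions 1–2, the same holds with $\mathcal R(b)+\epsilon^2p/n$ in place of $\mathcal R(b)$.*

**Remark 1 (Comparison with the earlier theorem).** The first line of (4) is $O(p\ell_b/b+\epsilon^2)$. This already removes the factor $p\log(16pb^2/\delta)$ from the contamination term of (2), and it replaces the squared logarithm by $\ell_b$. As $b$ grows, (4) continues to decrease below $\epsilon^2$. For $b<C_6\ell_b$, the bracket in (2) is at least $cp\log(16p/\delta)$, so (4) is never worse in order.

The gain carries over to transfer. For constant $\epsilon$, the bound (2) never falls below the order of the local OLS error. For large $b$, (6) improves on that error by a factor of order $p\min(\log b,n/p)$ on central batches.

**Remark 2 (Minimax optimality).** For a prescribed $b$, take the medoid of 20 runs of Adapt$(t)$ with $t=(b-1)/(20C_5)$. If $t<1$, use $\tilde\beta^{(1)}$ instead. By Theorem 2 and Hoeffding's inequality, or by Markov's inequality in the second case, this estimator attains

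$$\frac{C\sigma^2}{\kappa_0n}\{\mathcal R(b)+\epsilon^2p/n\}$$

with probability at least $0.9$. This is therefore the minimax rate under Assumptions 1–2. In the smaller sub-Gaussian model, the upper and lower bounds match whenever $n\gtrsim p\log(e+b\epsilon^2)$. They also match in both cases of Theorem 3(3).

**Proposition 5 (Nearly linear memory).** *A variant of Algorithm 3 keeps $O(p\ell_b)$ data-dependent numbers and satisfies parts 1–2 of Theorem 3, with the first line of (4) replaced by*

$$\frac{p\ell_b}{b}+\epsilon^2\sqrt p\left\{\frac1{\log\big(e+b\epsilon^2/(\ell_b\sqrt p)\big)}+\frac pn\right\}.$$

## 4 CONCLUSION

When heterogeneous batches follow linear models, the Byzantine rate is not the statistical limit. Independent observations within a batch allow its parameter to be weighted at a resolution finer than its own estimation error. This yields the minimax rate in one pass, with only a variance bound on the noise.

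## A LIMITATIONS AND DIRECTIONS FOR FUTURE RESEARCH

**Memory.** The optimal algorithm stores a matrix, whereas Anonymous (2026) stores $O(p)$ numbers. We do not know whether nearly linear memory suffices for the minimax rate.

**Remaining gaps.** The lower bound for the last term of (4) uses a deterministic design and a label-dependent noise law. Its necessity in the sub-Gaussian model with unknown covariances is open. We do not claim that the dependence on $\ell_b$ is optimal.

**Scope.** The proofs require heterogeneous batches to follow a linear model. The constants are large, and we make no claim about practical performance.

## B PROOFS FOR SECTION 2

### B.1 Gate inequalities

We use Jackson's theorem: an $M$-Lipschitz function on $[-1,1]$ is uniformly within $6M/D$ of a polynomial of degree at most $D$ (Rivlin, 1969, Chapter 1).

**Lemma 6 (A polynomial cutoff).** *Let $d\ge4C_0/\gamma$ be an integer and $a=(C_0/d)^2$. There is a polynomial $q$ of degree at most $d$, nonnegative on $\mathbb R$, such that:*

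- *$q\ge1-\gamma/2$ on $[0,a]$;*
- *$q(s)\le1$ and $sq(s)\le(1+\gamma)^2a$ on $[0,1]$;*
- *$\sum_j|q_j|\le10^d$.*

*Proof.* Put $x_0=\sqrt a\le\gamma/4$. Choose an odd integer $r\in[\gamma/(2x_0),\gamma/x_0]$, and note that $r\le d/2$. With $T_r$ the Chebyshev polynomial, $f(x)=T_r(x)/(rx)$ is an even polynomial, and

$$|f(\sin\phi)|=\left|\frac{\sin r\phi}{r\sin\phi}\right|.$$

Hence $|f(x)|\le\min\{1,1/(r|x|)\}$ on $[-1,1]$. For $|x|\le x_0$ and $\phi=\arcsin x$, we have $r|\phi|\le\pi\gamma/2$. Therefore $|f(x)|\ge1-(r\phi)^2/6\ge1-\gamma/8$.

Consider the even function that equals one for $|x|\le x_0$, vanishes for $|x|\ge(1+\gamma)x_0$, and is linear in between. By Jackson's theorem and symmetrization, an even polynomial $g$ of degree at most $d/2$ approximates it within $\zeta=18/(\gamma C_0)=\gamma/16$. Define

$$q(x^2)=\{f(x)g(x)/(1+\zeta)\}^2.$$

Then $q$ is the square of a polynomial in $s=x^2$. It has degree at most $d$ and is at most one on $[0,1]$. On $[0,a]$ it is at least $(1-\gamma/8)^4\ge1-\gamma/2$. The bound on $sq(s)$ is immediate for $s\le(1+\gamma)^2a$. For larger $s\le1$, we have $sq(s)\le\zeta^2/r^2\le a$.

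Finally, write $q(s)=\sum_{j\le d}c_jT_j(2s-1)$. Since $|q|\le1$ on $[0,1]$, we have $|c_j|\le2$. By the Chebyshev recurrence, the absolute coefficients of $T_j(2s-1)$ sum to at most $7^j$. Thus $\sum_j|q_j|\le2\sum_{j\le d}7^j\le10^d$. ∎

*Proof of Lemma 1.* Expanding the inner product around $u$ gives three uncorrelated error terms. Therefore

$$\mathbb ES_j=\|u\|^2,\qquad \operatorname{Var}S_j\le2K\|u\|^2+K^2k.\tag{7}$$

**Hard gate.** Since $R^2\ge C_1\sqrt k$, the variance in (7) is at most $(48/C_1)R^2\max(R^2,\|u\|^2)$.

If $\|u\|\le R$, Chebyshev's inequality shows that each $S_j$ exceeds the threshold with probability at most $48/(C_1\gamma^2)=\gamma/2$. This proves part 1.

If $\|u\|>(1+\gamma)R$, the mean exceeds the threshold by at least $\gamma\|u\|^2/2$. Each test then passes with probability at most $192R^2/(C_1\gamma^2\|u\|^2)\le R^2/\|u\|^2$. Hence $\mathbb Ew^2=\pi\le R^4/\|u\|^4$, which gives parts 2–3. For $\|u\|\le(1+\gamma)R$, those parts follow from $w\in\{0,1\}$.

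**Polynomial gate.** Put $s=a\|u\|^2/R^2$, $\bar s=\max(1,s)$, and $\eta=K\sqrt k\,a/R^2$. Since $K\le20d$, we have $\eta\le20C_0^2/C_2=10^{-4}\gamma$. By (7),

$$\mathbb EQ_j=s,\qquad \operatorname{Var}Q_j\le3\eta\bar s,\qquad \mathbb EQ_j^2\le2\bar s^2.$$

Independence and Minkowski's inequality give

$$\pi=\mathbb P(G=1)\,q(s)\ge0,\qquad \mathbb Ew^2\le\mathbb P(G=1)(200\bar s^2)^d.\tag{8}$$

If $\|u\|\le R$, then $s\le a\le1/4$, so $\mathbb P(Q_j>1/2)\le48\eta$. Markov's inequality gives $\mathbb P(G=0)\le96\eta\le\gamma/2$, and hence $\pi\ge1-\gamma$. For all $s\le1$, Lemma 6 gives $\pi\le1$ and part 2.

If $s>1$, then $\mathbb P(Q_j\le1/2)\le12\eta/s$. A union bound over subsets of size $2d+2$ gives $\mathbb P(G=1)\le(48\eta/s)^{2d+2}$. By (8),

$$s^2\,\mathbb Ew^2\le200^d(48\eta)^{2d+2}\le16^{-d}.$$

Thus $s\pi\le4^{-d}\le d^{-2}\le a$, which again gives $\pi\le1$ and part 2.

In both cases $\bar s^2\,\mathbb Ew^2\le200^d$. Part 3 follows because $1+\|u\|^4/R^4\le2d^4\bar s^2$. ∎

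### B.2 One round

**Lemma 7 (Contraction and dimension reduction).** *Fix $m$ and $V$, where $k\ge2$ is a power of two. Suppose $\|P_V(m-\beta^*)\|\le R$ and $\Delta\le\gamma R$. With probability at least $1-\alpha$, a round satisfies*

$$\|P_V(m^+-\beta^*)\|\le\lambda R.\tag{9}$$

*If also $R^2\le2C_1\sqrt k$, then on the same event $P=P_V-P_{V^+}$ satisfies*

$$\|P(m^+-\beta^*)\|^2\le C(\Delta^2+\epsilon\Delta+\epsilon^2R^2/k).\tag{10}$$

*Proof.* **Expectations.** Put $u^*=P_V(\beta^*-m)$ and $u_b=P_V(\theta^{(b)*}-m)$. Let $\pi_b^j$ be the expected gate of batch $b$ given $A_b=j$. Averaging over the batches of the round, define

$$W_0=(1-\epsilon)\operatorname{avg}\pi_b^0,\qquad W_1=\epsilon\operatorname{avg}\pi_b^1,\qquad M_1=\epsilon\operatorname{avg}\pi_b^1u_bu_b^\top.$$

Let $\hat h=\hat g-\hat Wu^*$. Given the label, $w,U,U'$ are independent. The expectations of $\hat W,\hat h,\hat M$ are therefore

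$$W=W_0+W_1,\qquad h=\epsilon\operatorname{avg}\pi_b^1u_b-W_1u^*,\qquad M=W_0u^*u^{*\top}+M_1.$$

Lemma 1 gives $W\le1$, $W_1\le\epsilon$, $M_1\succeq0$, $\operatorname{tr}M_1\le2\epsilon R^2$, and $\pi_b^1\|u_b\|\le(1+\gamma)R$. It also gives $W_0\ge(1-\epsilon)(1-\gamma)$. Consequently $W_0\ge1/2+\gamma$ and $W_0-\epsilon(1+\gamma)\ge3\gamma$. Hence

$$\|h\|\le\{\epsilon(1+\gamma)+W_1\}R\le\min(W-3\gamma,\ 3\epsilon)\,R.\tag{11}$$

By Cauchy–Schwarz and $\epsilon\le W_0$, every vector $v$ satisfies

$$\langle v,h\rangle^2\le2\epsilon\,v^\top M_1v+2\epsilon^2\langle v,u^*\rangle^2\le2\epsilon\,v^\top Mv.$$

Set $\tau=\Delta+\epsilon R^2/k$ and $x=(M+\tau I)^{-1}h$. This vector is deterministic. Since $\langle x,h\rangle=x^\top Mx+\tau\|x\|^2$, the last display with $v=x$ implies

$$x^\top Mx+\tau\|x\|^2\le2\epsilon.\tag{12}$$

**Fluctuations.** Condition on one label. Let $D$ denote a factor of the form $e^{C\max(1,\Lambda)}$, which absorbs constants and fixed powers of $K$. Since $\mathbb E\|U\|^2\le\|u\|^2+Kk$, Lemma 1(3) gives

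$$R^2\,\mathbb Ew^2+\mathbb E\|w(U-u^*)\|^2\le D(k+R^2).\tag{13}$$

Now suppose $R^2\le2C_1\sqrt k$, so that $\|u\|^4\,\mathbb Ew^2\le Dk$. Then

$$\mathbb E\|wUU'^\top\|_F^2\le(\|u\|^2+Kk)^2\,\mathbb Ew^2\le Dk^2,$$

and

$$\begin{aligned}\mathbb E\|wUU'^\top x\|^2&\le(\|u\|^2+Kk)\big(\langle u,x\rangle^2+K\|x\|^2\big)\mathbb Ew^2\\&\le Dk\|x\|^2+Kk\langle u,x\rangle^2\,\mathbb Ew^2.\end{aligned}$$

For the hard gate, $\mathbb Ew^2=\pi$. The last term then averages, over labels and batches, to $6k\,x^\top Mx$. For the polynomial gate, it is at most $DkR^2\|x\|^2\le Dk^{3/2}\|x\|^2$.

Let $E=\hat M-M$, and choose $C_3$ large enough. By independence across batches, the second moments of $R(\hat W-W)$, $\|\hat h-h\|$, $\|E\|_F$, and $\|Ex\|$ are at most $\Gamma/N$ times $1$, $1$, $k$, and $\|x\|^2+x^\top Mx$, respectively. Four applications of Markov's inequality show that, with probability at least $1-\alpha$,

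$$|\hat W-W|\le\Delta/R,\qquad \|\hat h-h\|\le\Delta,\tag{14}$$

$$\|E\|_F\le\sqrt k\,\Delta,\qquad \|Ex\|^2\le\Delta^2(\|x\|^2+x^\top Mx).\tag{15}$$

If $R^2>2C_1\sqrt k$, we assert and use only (14).

**Contraction.** By (14), $1/2\le\hat W\le2$, so $P_V(m^+-\beta^*)=\hat h/\hat W$. By (11) and (14),

$$\|\hat h\|\le(W-2\gamma)R\le(\hat W-\gamma)R.$$

This proves (9). It also gives $\|P(m^+-\beta^*)\|\le2(\|Ph\|+\Delta)$.

**Dimension reduction.** For $k=2$, (10) follows from $\|h\|\le3\epsilon R$. Let $k\ge4$. Since $M-M_1$ has rank at most one, Weyl's inequality gives

$$\|P\hat M\|=s_{k/2+1}(\hat M)\le s_{k/4}(M_1)+s_{k/4+1}(E)\le\frac{4\operatorname{tr}M_1}{k}+\frac{2\|E\|_F}{\sqrt k}\le8\tau.$$

Now $h=\hat Mx+\tau x-Ex$. Using (12), (15), and $\tau\ge\Delta$,

$$\|Ph\|^2\le162\tau^2\|x\|^2+2\|Ex\|^2\le324\epsilon\tau+4\epsilon\Delta+4\epsilon\Delta^2.$$

Substituting the value of $\tau$ proves (10). ∎

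### B.3 The recursion

**Lemma 8 (Accuracy and cost of Peel).** *There is a constant $C_4$ such that the following holds for $\Delta>0$, $\alpha\in(0,1)$, and $1\le L\le K_*/C_4$. Algorithm 1 uses at most $C_4L$ replicates per batch and at most*

$$C_4(p+e^{C_4L})/(\alpha\Delta^2)$$

*batches. If its input is within $R_0$ of $\beta^*$, then with probability at least $1-\alpha$ its squared error is at most $C_4(\Delta^2+\epsilon\Delta+\epsilon^2/L)$.*

*Proof.* **Schedule.** The sequence of pairs $(k,R)$ is deterministic, and so are the round lengths. Lemma 7 therefore applies to each round conditionally on the past.

The inequality $R>\lambda\rho(k)$ holds initially, and a shrinking round preserves it. A peeling round also preserves it, because $\rho(k/2)\le2^{-1/4}\rho(k)\le\lambda\rho(k)$. Since $\lambda^2\ge1/2$, every round has

$$\Lambda<\max(1,Lk^{-1/4}).$$

A polynomial gate thus occurs only when $k<L^4$, and then $\Lambda\le L$. In particular, $K\le CL$ in every round.

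The radii are geometric and at least $\Delta/\gamma$, so

$$\sum_{\rm rounds}\frac1R\le\frac{\gamma}{\Delta(1-\lambda)}=\frac2\Delta.\tag{16}$$

**Accuracy.** By (16), the failure probabilities sum to at most $\alpha/2+\sum_j\alpha/(4j^2)\le\alpha$. If no round fails, (9) maintains $\|P_V(m-\beta^*)\|\le R$.

Each update lies in the current $V$. Hence the error in a subspace removed from $V$ never changes again, and the removed subspaces are mutually orthogonal. If a nonzero $V$ remains at termination, its error is below $\Delta/\gamma$.

The $j$-th peeling round has dimension $k_j=2^{1-j}p$ and satisfies $R^2/k_j\le2C_1k_j^{-1/4}/L$. By (10), the total squared error is at most

$$\frac{\Delta^2}{\gamma^2}+C\sum_j\left(\frac{\Delta^2}{j^4}+\frac{\epsilon\Delta}{j^2}+\frac{\epsilon^2}{Lk_j^{1/4}}\right)\le C\left(\Delta^2+\epsilon\Delta+\frac{\epsilon^2}{L}\right).$$

**Cost.** Suppose at least one round is run, so that $\Delta\le R_0$. We bound four contributions.

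- Rounding the lengths upward costs one batch per round. By (16), this totals at most $2R_0/\Delta\le Cp/\Delta^2$.
- Every round has $\Gamma\le C(p+e^{CL})$. A shrinking round costs $16\Gamma/(\alpha\gamma^2\Delta R)$. By (16), these rounds total at most $C(p+e^{CL})/(\alpha\Delta^2)$.
- The $j$-th peeling round costs $16j^6\Gamma/(\alpha\Delta^2)$. With a hard gate, $\Gamma\le Ck_j$. These rounds total at most $Cp/(\alpha\Delta^2)$.
- With a polynomial gate, $\Gamma\le e^{CL}$. Since $j\le\log_2p$, these peeling rounds total at most $Ce^{CL}(\log_2p)^7/(\alpha\Delta^2)$.

Finally, $e^{CL}(\log_2p)^7\le e^{2CL}+(\log_2p)^{14}\le e^{2CL}+C'p$. ∎

### B.4 Proof of Theorem 2

**Medoids.** Suppose more than half of a list lies within $r$ of $\beta^*$. The medoid's ball then has radius at most $2r$ and contains one of those points. Thus the medoid is within $3r$ of $\beta^*$.

**Initialization and cost.** By Markov's inequality, each initial replicate is within $\sqrt{p/\gamma}$ of $\beta^*$ with probability at least $(1-\epsilon)(1-\gamma)\ge1/2+\gamma$. Hoeffding's inequality gives

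$$\|m_{\rm init}-\beta^*\|\le3\sqrt{p/\gamma}\le R_0$$

with probability at least $1-e^{-4}>7/8$. The calls to Peel have total failure probability at most $1/8$.

Since $e^{C_4L_i}\le C2^ip$, call $i$ reads at most $C4^ip/\Delta_i^2=C4^{-i}t$ batches. The total, including initialization, is at most $C_5t$.

**Adaptation.** Assume that no failure occurs. Let $i_*$ be the least $i\ge0$ with $\epsilon\le\Delta_iL_i$, so that $i_*\le J$.

For $i\ge i_*$, Lemma 8 gives $\|m_i-\beta^*\|\le\omega_i$. Downward induction shows that $z_i=m_i$ for these $i$. If $i_*=0$, Lemma 8 therefore yields

$$\|z_0-\beta^*\|^2\le C\left(p/t+\epsilon\sqrt{p/t}+\epsilon^2/L_{i_*}\right).\tag{17}$$

If $i_*\ge1$, then $\omega_{i+1}\ge4\omega_i$ implies

$$\|z_0-\beta^*\|\le\omega_{i_*}+2\sum_{i=1}^{i_*}\omega_i\le4\omega_{i_*}.$$

Minimality of $i_*$ and $L_{i+1}\le2L_i$ give $\epsilon>\Delta_{i_*}L_{i_*}/8$. Hence $\omega_{i_*}^2\le C\epsilon^2/L_{i_*}$, and (17) holds again.

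In either case, $t\epsilon^2\le16^{i_*}pL_{i_*}^2\le(2^{i_*}p)^6$. By the definition of $L_i$,

$$\frac1{L_{i_*}}\le\frac{C}{\log(e+t\epsilon^2)}+\frac C{K_*}.$$

This proves part 1.

**Uniformity in time.** The runs within an epoch are independent. By Hoeffding's inequality, at most half of them succeed with probability at most $e^{-H_s/8}\le\delta/(8(s+1)^2)$. These probabilities sum to less than $\delta/4$. Outside this event, every medoid satisfies the bound of part 1 at $t=t_s$, up to a factor of nine.

At time $b\ge2$, the last completed epoch has $2^s>b/4$ and $H_s\le C\ell_b$. Thus $t_s\ge b/(C_6\ell_b)$ for some $C_6\ge2$, and that epoch is active whenever $b\ge C_6\ell_b$. Part 2 follows because $\mathcal R$ is decreasing and $\mathcal R(t/C_6)\le C_6\mathcal R(t)$. ∎

## C PROOFS FOR THE LINEAR MODEL

### C.1 The design event and local OLS errors

We use two standard facts in the sub-Gaussian model. First, any $n'\ge Cp$ rows of $Z^{(b)}$, collected in a matrix $Z$, satisfy

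$$\mathbb P(\|Z^\top Z/n'-I\|>1/2)\le2e^{-cn'}\tag{18}$$

(Vershynin, 2010, Theorem 5.39). Second, any fixed matrix $T$ of rank at most $p$ satisfies

$$\mathbb P\{\|T\xi^{(b)}\|^2>3\sigma^2\|T\|^2(p+v)\}\le e^{-v},\qquad v>0\tag{19}$$

(Hsu et al., 2012, Theorem 2.1).

Fix $b$ and $K\le K_*$. Each block has $n'\ge n/(4K)\ge C_7p/4$ rows. By (18), it violates the Gram bound of Assumption 1 with probability at most $2e^{-cn'}$. The blocks are independent. For large $C_7$, the probability that $K$ or more violate the bound is at most

$$4^K(2e^{-cn'})^K\le e^{-cn/8}.$$

A union bound shows that Assumption 1 fails with probability at most $nBe^{-cn/8}\le\delta/4$.

On Assumption 1, the case $K=1$ gives $X^{(b)\top}X^{(b)}\succeq\kappa_0nI/8$. Apply (19) conditionally on the designs, with $v=\log(8b^2/\delta)$. With probability at least $1-\delta/4$,

$$\|\tilde\beta^{(b)}-\beta^{(b)*}\|\le r_b\quad\text{for all }b\le B.\tag{20}$$

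### C.2 Proof of Theorem 3

**Part 1.** Condition on the designs. Given the label, the block OLS estimates are independent and unbiased. A selected block $X$ gives covariance at most $\sigma^2(X^\top X)^{-1}\preceq K\nu^2I$. Condition R$(K_*,\nu)$ therefore holds, and $1/K_*\le2C_7p/n$. Theorem 2 proves (5).

**Part 2.** Intersect the events of Appendix C.1 with that of Theorem 2. If $b<C_6\ell_b$, then $\hat m^{(b)}$ is either $\tilde\beta^{(1)}$ or the output of an epoch with $t_s\ge1$. Its squared error is at most $r_1^2$ in the first case and $C\nu^2p$ in the second. Thus (5) holds for every $b$.

By (20), the ball used to define $\hat\beta^{(b)}$ contains $\beta^{(b)*}$. The error is therefore at most the diameter $2r_b$. Projection is nonexpansive, so the error is also at most $\|\hat m^{(b-1)}-\beta^{(b)*}\|$. The triangle inequality gives (6).

**Part 3.** For Gaussian noise, use (3) with $\Omega=\sigma^2(X^{(b)\top}X^{(b)})^{-1}$. This gives $K_*=\infty$.

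For known covariances, drop the batch superscript. Let $\beta^\circ$ be OLS on the first $n_1=\lceil n/2\rceil$ rows, and put $e^\circ=\beta^\circ-\beta^{(b)*}$. Apply (18) to these rows, and apply (19) to the projection onto their column space. With probability at least $1-\delta/4$, in every batch these rows have full rank and

$$\|\Sigma^{1/2}e^\circ\|^2\le6\sigma^2\{p+\log(8B/\delta)\}/n_1\le\sigma^2.$$

This event depends only on the first-half designs and noises. Condition on them, which leaves the law of the labels unchanged. For each remaining row, define

$$\tilde Z_i=\beta^\circ+\Sigma^{-1}x_i(y_i-x_i^\top\beta^\circ).$$

Given the label, these vectors are independent with mean $\beta^{(b)*}$. For a unit vector $v$, Cauchy–Schwarz and the sub-Gaussian fourth-moment bound give

$$\operatorname{Var}(v^\top\tilde Z_i)\le v^\top\Sigma^{-1}v\,\big(\sigma^2+C\|\Sigma^{1/2}e^\circ\|^2\big)\le C\sigma^2/\kappa_0.$$

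Their group means satisfy Condition R with $K_*=\lfloor n/2\rfloor$ and squared scale $C\sigma^2/(\kappa_0n)$. Since $n\ge C\log(eB)$, the term $\epsilon^2/K_*$ is absorbed by the third term of (4). The argument of part 2 completes the proof. ∎

### C.3 Proof of Theorem 4

We place priors on $\beta^*$ and on the sequence $(\theta^{(b)*})$. A lower bound on the prior-averaged error probability holds for some fixed parameters.

We repeatedly use the following testing bound. Suppose the values of $\beta^*$ under two priors are separated by $r$, and the two data laws satisfy $1+\chi^2\le2$. Their total variation distance is then at most $1/2$. Under the equal mixture of the priors, every estimator has error at least $r/2$ with probability at least $1/4$.

It suffices to establish each term separately. For the terms involving $\epsilon$, assume $\epsilon>0$.

**Lemma 9 (Moment matching).** *Let $K\ge1$ be an integer, $x_0=0$, and $x_1=\epsilon/(2K)$. There are probability measures $F_0,F_1$ on $[-1,1]$ such that the measures $\mu_j=(1-\epsilon)\delta_{x_j}+\epsilon F_j$ have equal moments up to order $K$. All their other moments differ by at most $2\epsilon$.*

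*Proof.* For a polynomial $f$ of degree at most $K$, Bernstein's inequality states that $|f'(x)|\le K\|f\|_\infty/\sqrt{1-x^2}$ on $(-1,1)$. Hence the functional

$$f\mapsto(1-\epsilon)\{f(x_1)-f(0)\}/\epsilon$$

has norm at most one on these polynomials. It vanishes on constants. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure of mass zero and total variation norm at most one.

Add the same atom to the positive and negative parts of this measure to obtain probability measures $F_0$ and $F_1$, respectively. The moments of $\mu_0$ and $\mu_1$ agree up to order $K$. Any other moment differs by at most $x_1+\epsilon$. ∎

**Reduction to a Gaussian sequence.** In part 1, (18) shows that with probability at least $1/2$ all $b$ designs satisfy $X^\top X\preceq2\kappa_0nI$. Fix such designs and put $\nu_0^2=\sigma^2/(2\kappa_0n)$.

The responses of batch $i$ can be simulated from $Z_i\sim N(\beta^{(i)*},\nu_0^2I)$ by adding independent $N(0,\sigma^2I-\nu_0^2XX^\top)$ noise to $XZ_i$. It is enough to prove error probability $1/4$ for the sequence $Z_1,\dots,Z_b$, using priors that do not depend on the designs. Rescale so that $\nu_0=1$.

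**The term $p/b$.** Draw $\beta^*\sim N(0,I)$ and set every $\theta^{(i)*}=\beta^*$. The posterior is Gaussian with covariance $I/(b+1)$. A ball of given radius has the most posterior mass when centered at the posterior mean. The Paley–Zygmund inequality gives $\mathbb P(\chi_p^2\ge p/10)\ge1/4$. Thus the squared error is at least $p/(20b)$ with probability at least $1/4$.

**The term $\epsilon\sqrt{p/b}$.** This term is at most $p/b$ unless $b\epsilon^2\ge p$, which we now assume. Put $h^4=p/(16b\epsilon^2)$, so that $h^2\le1/4$.

Under the first prior, all parameters vanish. Under the second, draw $z$ uniformly from $\{\pm h/\sqrt p\}^p$, and set $\beta^*=\epsilon z$ and $\theta^{(i)*}=-(1-\epsilon)z$.

Each batch after the first then has parameter $az$, where $\mathbb Ea=0$, $\mathbb Ea^2\le\epsilon$, and $|a|\le1$. Let $a',z'$ be independent copies and $v=\langle z,z'\rangle$. Using $e^y\le1+y+y^2$ for $|y|\le1$,

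$$1+\chi^2=\mathbb E_v\left[e^{\epsilon^2v}\big(\mathbb E_{a,a'}e^{aa'v}\big)^{b-1}\right]\le e^{1/16}\,\mathbb Ee^{b\epsilon^2v^2}.$$

The variable $v$ is sub-Gaussian with variance proxy $h^4/p$. The right side is therefore at most $e^{1/16}(1-1/8)^{-1/2}<2$. The squared separation is $\epsilon^2h^2=\frac14\epsilon\sqrt{p/b}$.

**The logarithmic term.** We give a short proof, in our model, of this bound of Kotekal & Gao (2024). Use only the first coordinate. Take $K=\lceil\log_2(2+16b\epsilon^2)\rceil$ and $S^2=K/(2e)$. Under prior $j$, set $\beta^*=Sx_j$ and draw the $\theta^{(i)*}/S$ independently from $F_j$.

Let $f_j$ be the resulting density of $Z_i$ for $i\ge2$, and let $\varphi$ be the standard normal density. Since $f_0\ge\varphi/2$, Lemma 9 gives

$$\begin{aligned}\chi^2(f_1\|f_0)&\le2\int\frac{(f_1-f_0)^2}{\varphi}=2\sum_{r>K}\frac{S^{2r}}{r!}\left(\int x^r\,d(\mu_1-\mu_0)\right)^2\\&\le8\epsilon^2\sum_{r>K}(eS^2/r)^r\le8\epsilon^22^{-K}.\end{aligned}$$

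Including the first batch,

$$1+\chi^2\le\exp(S^2x_1^2+8b\epsilon^22^{-K})\le e^{1/80+1/2}<2.$$

The squared separation is $\epsilon^2/(8eK)$. This completes part 1.

**The floor.** Let the rows of every design cycle through the vectors $\sqrt{\kappa_0p}\,e_1,\dots,\sqrt{\kappa_0p}\,e_p$. Any $n'\ge p$ consecutive rows have Gram matrix at least $\kappa_0n'I/2$, so Assumption 1 holds. Also $X^\top X\preceq2\kappa_0nI$, so the three bounds above apply to this design.

Exactly $K=\lceil n/p\rceil$ rows involve the first coordinate. For $x\in[-1,1]$, consider the parameter $x\sigma e_1/\sqrt{\kappa_0p}$. Let the responses in those rows be independent variables in $\{\pm\sigma\}$ with mean $\sigma x$, and let all other responses be zero. This model satisfies Assumption 2.

The probability of each batch outcome is a polynomial in $x$ of degree at most $K$. Under the two priors given by Lemma 9, batches $2,\dots,b$ therefore have identical joint laws. The first batch gives $1+\chi^2=(1+x_1^2)^K<2$. The squared separation is

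$$\frac{\sigma^2\epsilon^2}{4K^2\kappa_0p}\ge\frac{\sigma^2}{\kappa_0n}\cdot\frac{\epsilon^2p}{16n}.$$

This proves part 2. ∎

### C.4 Proof of Proposition 5

Modify Peel as follows. Keep $V=\mathbb R^p$, never form $\hat M$, and use the threshold $\rho^2=2C_1\sqrt p/L$. Stop after the first round with $R\le\rho$, unless the original stopping rule applies earlier.

Every round has $\Lambda\le L$. Only (13)–(14) are needed, so we may take $\Gamma=Cpe^{CL}$. By (11) and (14), a final round with $R\le\rho$ leaves error at most $2(\Delta+3\epsilon\rho)$. Earlier termination leaves error at most $\Delta/\gamma$.

Put $\bar\epsilon=\epsilon p^{1/4}$, and enlarge $C_4$ if necessary. The counting in Lemma 8 shows that the modified procedure reads at most $C_4pe^{C_4L}/(\alpha\Delta^2)$ batches. With probability at least $1-\alpha$, its squared error is at most $C_4(\Delta^2+\bar\epsilon^2/L)$.

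In Adapt, use $L_i=\min\{K_*/C_4,\ 1+i(\log2)/C_4\}$, and let $J$ be the least $i\ge0$ with $\Delta_i\ge p^{1/4}$. Call $i$ still reads at most $C4^{-i}t$ batches. Let $i_*$ be the least $i\ge0$ with $\bar\epsilon\le\Delta_iL_i$. The adaptation argument of Appendix B.4 gives squared error at most $C(p/t+\bar\epsilon^2/L_{i_*})$.

Since $t\bar\epsilon^2/p\le16^{i_*}L_{i_*}^2$, we have

$$\frac1{L_{i_*}}\le\frac{C}{\log(e+t\epsilon^2/\sqrt p)}+\frac C{K_*}.$$

The epoch argument and the proofs of Theorem 3(1)–(2) now apply unchanged. The algorithm stores a constant number of vectors for the current run and $H_s=O(\ell_b)$ outputs. ∎
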